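# Coordinate Coding with Polylogarithmically Many Anchors for Noise Stable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Local Coordinate Coding (LCC) and its extension by local tangents approximate a function from its values and gradients at anchor points. Their error bounds are small only when the anchors quantize the data, which can take exponentially many anchors in the intrinsic dimension $m$. We remove this cost for bounded data that are *noise stable*: they can be sampled approximately by a map of Gaussian noise, of any dimension, whose output moves little when the noise is perturbed. At fixed accuracy and stability, every codebook of $M$ words that quantizes such data contains $(\log M)^{O(1)}$ words from which one linear coding recovers, in mean square, all functions satisfying the three smoothness conditions of (Yu & Zhang, 2010). Without the third condition, the anchors of any accurate method must quantize the data. At fixed accuracy and fixed geometric constants, we obtain $m^{O(1)}$ anchors for bounded Lipschitz images of a normalized $m$-dimensional Gaussian, and for uniform distributions on manifolds with positive Ricci curvature and bounded flatness constant. The degree of the polynomial is cubic in the inverse noise level, and this power is optimal.

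## 1. Introduction

We ask how many anchor points are needed to represent all smooth functions on a high dimensional data distribution. A point $x\in\mathbb R^d$ is drawn from a distribution $\mu$. Before the target $f$ is known, we choose a finite set $C$ of anchors and codes $\gamma_v(x)$. We want

$$f(x)\approx\sum_{v\in C}\gamma_v(x)f(v)$$

for every smooth $f$. Such a representation reduces nonlinear learning to linear learning with $|C|$ features.

LCC (Yu et al., 2009) does this with a number of anchors controlled by the intrinsic dimension $m$ of the data. The number is still large, and reducing it was the purpose of (Yu & Zhang, 2010). That paper adds a third order smoothness condition and local tangent features. It raises the order of approximation on nearly flat manifolds, and asks for codings that provably improve on LCC when the manifold is not flat. These methods were later used in image retrieval (Do & Cheung, 2018) and generative modeling (Cao et al., 2018).

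The bounds for LCC and for local tangents share a limitation. They are useful only if a typical point has an anchor nearby. On an $m$-dimensional sphere this takes $e^{\Omega(m)}$ anchors, whatever the order of approximation.

We show that the third order condition permits a much larger saving once locality is given up. Suppose that the data are bounded and noise stable. Then, at fixed accuracy and stability, the number of anchors needed with the third condition is *polylogarithmic* in the number that any method needs without it. This comparison holds for each such distribution separately. Error is measured in mean square over the data and in the worst case over $f$. The bound involves neither the ambient dimension, nor the dimension of the noise, nor any flatness constant.

The closest earlier results come from information-based complexity. Integration of functions with Lipschitz gradient needs exponentially many points on the cube and on certain convex bodies (Hinrichs et al., 2014; 2019). For a Lipschitz Hessian, on a domain scaled to unit radius, the lower bound of (Hinrichs et al., 2014) needs a Lipschitz constant of order $\sqrt d$, and the upper bound needs a constant that tends to zero. General results on mean square recovery bound the error by tail sums of widths (Dolbeault et al., 2023) or by widths in the uniform norm (Temlyakov, 2021); see the survey (Krieg & Ullrich, 2026). For three derivatives on a high dimensional sphere, these sums diverge, and the uniform widths stay bounded below for exponentially many features. Our theorem assumes no convex or product structure of the data. The tools that it borrows are credited in Section 4.

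Section 2 states the barrier for LCC and the main theorem. Section 3 applies the theorem to curved manifolds. Section 4 describes the construction and the use of unlabeled data. Section 5 gives examples that limit further improvement, and Section 6 concludes. All longer proofs are in Appendix A.

## 2. Local Coordinate Coding and its Nonlocal Extension

Throughout, $\mu$ is a distribution on the unit ball $B$ of $\mathbb R^d$. We allow $d=\infty$, meaning $\ell^2$. We write $|\cdot|$ for the Euclidean norm and $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. Functions of $x$ are integrated against $\mu$. The letters $K$ and $c_0$ denote large and small positive absolute constants, which may change between occurrences, and $a\lesssim b$ means $a\le Kb$.

The first definition is that of (Yu & Zhang, 2010), with vector outputs allowed.

**Definition 2.1 (Smoothness)** *A differentiable map $f:\mathbb R^d\to\mathbb R^{d'}$ is $(\alpha,\beta,\nu)$-smooth if, for all $x$ and $h$,*

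$$\begin{aligned}
|Df(x)h|&\le\alpha|h|,\\
|f(x+h)-f(x)-Df(x)h|&\le\beta|h|^2,\\
\big|f(x+h)-f(x)-\tfrac12\big(Df(x)+Df(x+h)\big)h\big|&\le\nu|h|^3 .
\end{aligned}$$

*We write $\nu=\infty$ when the third condition is dropped.*

**Definition 2.2 (Coding and Quantization Error)** *A coordinate coding is a finite set $C\subset\mathbb R^d$ with real functions $\gamma_v$, $v\in C$, that sum to one. The quantization error of $C$ is*

$$q(C)=\big\|\min\{\operatorname{dist}(x,C),2\}\big\|_2 .$$

The truncation has no effect when $C\subset B$. Projecting $C$ onto $B$ does not increase $q(C)$.

The LCC bound uses only $\alpha$ and $\beta$. Under these two conditions, every accurate scheme needs anchors that quantize the data.

**Lemma 2.1 (Second Order Barrier)** *For every $\mu$ and every finite nonempty $C$, there is a real $(1,1,\infty)$-smooth function $f$ that vanishes in a neighborhood of $C$ and satisfies $\|f\|_2\ge q(C)^2/8$.*

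Values and derivatives at the anchors cannot distinguish $f$ from $-f$. Any method based on them, linear or not, therefore has worst case error at least $q(C)^2/8$. The lemma is a direct consequence of (Lasry & Lions, 1986). A sharp analogue for probability metrics is in (Bołbotowski & Bouchitté, 2025).

For example, let $\mu$ be uniform on the sphere $S^m$ and let $C\subset B$. Then

$$q(C)^2\ge1-2\,\mathbb E\max_{v\in C}\langle x,v\rangle\ge1-2\sqrt{2\log|C|/m}. \tag{1}$$

Thus $e^{m/32}$ anchors still leave an error of at least $1/16$.

The tangent bounds of (Yu & Zhang, 2010) use $\nu$, but they contain the term $\nu\sum_v|\gamma_v(x)||x-v|^3$. Its $L^2$ norm is at least $\nu q(C)^3$, so these bounds also require quantization. We avoid this requirement under the following assumption on the data.

Let $g$ be an infinite sequence of independent standard Gaussians, let $\tilde g$ be an independent copy, and put

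$$g^t=e^{-t}g+\sqrt{1-e^{-2t}}\,\tilde g .$$

We use the same notation for finite Gaussian vectors. The distance $W_2$ between two distributions is the least value of $\|X-Y\|_2$ over their couplings.

**Definition 2.3 (Noise Stable Data)** *The distribution $\mu$ is $(t,\delta)$-stable if there is a measurable map $\Phi$ with values in $B$ such that*

$$W_2\big(\operatorname{law}\Phi(g),\mu\big)\le\delta,\qquad \|\Phi(g)-\Phi(g^t)\|_2\le\delta .$$

The sampler $\Phi$ need not be continuous or invertible, and it may use infinitely many coordinates. A related notion, stability of a sampler under perturbation of its input, appears in (El Alaoui et al., 2022).

**Theorem 2.1 (Codebook Compression)** *Let $0<t\le1$ and $0<\delta\le1/2$. Let $\mu$ be $(t,\delta)$-stable, and let $C_0\subset B$ be any finite set with $q(C_0)\le\delta$. There is a coordinate coding $(\gamma,C)$ with $C\subset C_0$ and*

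$$|C|\le\left(\frac{1+\log|C_0|}{\delta}\right)^{K/t^3} \tag{2}$$

*such that every $(\alpha,\beta,\nu)$-smooth $f$, of any output dimension, satisfies*

$$\Big\|f-\sum_{v\in C}\gamma_vf(v)\Big\|_2\le K(\alpha+\beta+\nu)\,\delta . \tag{3}$$

*Moreover, the numbers $w_v=\mathbb E\gamma_v(x)$ form a probability vector, and for all vectors $b_v$,*

$$\Big\|\sum_{v\in C}\gamma_vb_v\Big\|_2^2\le\sum_{v\in C}w_v|b_v|^2 . \tag{4}$$

Vector quantization with all of $C_0$ guarantees error $\alpha\delta$. The theorem keeps this order of accuracy with polylogarithmically many of the words. Inequality (4) says that errors in the anchor labels are not amplified. Applying (3) and (4) to $\hat f-f$ also shows that any smooth predictor $\hat f$ that fits $f$ on $C$ is close to $f$ on the data.

We can now compare the two smoothness classes. Let $N_2(\varepsilon)$ be the least number of anchors from which some method recovers all real $(1,1,\infty)$-smooth functions with $L^2$ error at most $\varepsilon$. The method may be nonlinear and may use any derivatives that exist at the anchors. Let $N_3(\varepsilon)$ be the least size of a coordinate coding that recovers all $(1,1,1)$-smooth functions with error at most $\varepsilon$ from their values.

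**Corollary 2.1 (Comparison with LCC)** *If $\mu$ is $(t,\delta)$-stable, with $0<t\le1$ and $0<\delta\le1/2$, then*

$$N_3(K\delta)\le\left(\frac{1+\log N_2(\delta^2/8)}{\delta}\right)^{K/t^3}.$$

Indeed, by Lemma 2.1 the anchors that attain $N_2(\delta^2/8)$ have quantization error at most $\delta$. Their projections onto $B$ can serve as $C_0$.

## 3. Data Manifolds

We give two kinds of curved data to which the theorem applies. In both, $0<\delta\le1/2$. The first is the usual latent variable model.

**Theorem 3.1 (Generated Data)** *Let $x=\Theta(y)$, where $y\sim N(0,I_m/m)$ and $\Theta:\mathbb R^m\to B$ is $L$-Lipschitz with $L\ge1$. Then $\mu$ is $(\delta^2/(2L^2),\delta)$-stable. There is a coding that satisfies (3) and (4), with anchors in $\Theta(\mathbb R^m)$ and*

$$|C|\le(mL/\delta)^{KL^6/\delta^6}.$$

The image of $\Theta$ may have creases and self-intersections, as the image of a ReLU network can. No form of local flatness is assumed.

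The second result assumes no generator. It uses the flatness constant of (Yu & Zhang, 2010).

**Definition 3.1 (Flatness Constant)** *For a smooth submanifold $\mathcal M\subset\mathbb R^d$ with tangent spaces $T_x\mathcal M$, let $c(\mathcal M)$ be the least $c$ such that*

$$\operatorname{dist}(x'-x,\,T_x\mathcal M)\le c\,|x'-x|^2\qquad\text{for all }x,x'\in\mathcal M .$$

**Theorem 3.2 (Positively Curved Manifolds)** *Let $d<\infty$. Let $\mu$ be uniform on a smooth, compact, connected submanifold $\mathcal M\subset B$ without boundary, of dimension $m\ge2$. Suppose that $c(\mathcal M)\le c$ and that the Ricci curvature is at least $\kappa m$, where $0<\kappa\le1$. Then $\mu$ is $(t,\delta)$-stable for*

$$t=\frac{\delta^2}{2T}e^{-76c^2T},\qquad T=\frac2\kappa\log\frac{\pi}{\delta\sqrt\kappa}.$$

*There is a coding that satisfies (3) and (4) with at most $m^{A}$ anchors, all on $\mathcal M$, where $A$ depends only on $c,\kappa,\delta$.*

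The constant $c$ need not be small. It affects the degree of the polynomial and does not enter the error. The sphere is the case $c=\kappa=1/2$, so by (1) the gap between the two smoothness classes is exponential there. The same inequality shows that for large $m$ our coding is not local: the mean squared distance to the nearest anchor is close to one.

## 4. Algorithm

The proof of Theorem 2.1 builds the coding from $\Phi$ and $C_0$ as follows.

- Round the output of $\Phi$ to the nearest word of $C_0$, obtaining $\Phi_0$.
- Draw $k=\operatorname{poly}(\log|C_0|,1/\delta)$ independent noise sequences, the columns of $G$. Replace the sampler by $\Phi_1(u)=\Phi_0(Gu/|u|)$, where $u$ is Gaussian in $\mathbb R^k$.
- Write $u=(z_1+\dots+z_n)/\sqrt n$ with $n\approx t^{-3}$. For each Gaussian summand $z_i$, choose a small weighted set that matches its moments up to degree four, and a few further integrals.
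- Take as anchors the points $\Phi_1((a_1+\dots+a_n)/\sqrt n)$, with $a_i$ in the $i$th set.
- Code each summand by quadratic least squares on its set. Multiply these codes, and average over the latent values coupled to $x$.

The role of $\nu$ can be seen from a count. Each summand moves the smoothed sampler by an amount of order $n^{-1/2}$. A second order error per summand adds up to $n\cdot n^{-1}$, which does not decrease. A third order error adds up to $n\cdot n^{-3/2}$, which does.

Several ingredients are borrowed. The substitution $Gu/|u|$ is from (Ghazi et al., 2018). The use of hypercontractivity to sample small sets by random subspaces follows (Klartag & Regev, 2011). Replacing summands one at a time is Lindeberg's method, used with moment matching in cubature (Lyons & Victoir, 2004) and in pseudorandom generators (Kane, 2011). The least squares operator is hyperinterpolation (Sloan, 1995), and the rotation of Gaussian pairs is the Maurey–Pisier device (Pisier, 1986). Our contribution is to combine them into a recovery bound that is uniform over $f$ and depends on the data only through stability and quantization.

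The construction uses the sampler. If only unlabeled data are available, one can still find anchors on which smooth predictors cannot overfit.

**Corollary 4.1 (Anchors from Unlabeled Data)** *In the setting of Theorem 2.1, let $d<\infty$, let $N$ be an integer at least as large as the bound in (2), and let $0<\eta<1$. There is a procedure that receives $N$, $\delta$ and*

$$K\delta^{-2}\big(Nd\log(N/\delta)+\log(1/\eta)\big)$$

*independent points from $\mu$, and returns at most $N$ anchors in $B$ with probability weights $\hat w_v$. With probability at least $1-\eta$,*

$$\Big|\,\|\hat f-f\|_2^2-\sum_v\hat w_v\big(\hat f(v)-f(v)\big)^2\Big|\le K\delta$$

*for all $(1,1,1)$-smooth $f,\hat f:\mathbb R^d\to[-1,1]$ simultaneously.*

The procedure is a minimum distance estimate (Yatracos, 1985) and uses exhaustive search.

## 5. Examples

### 5.1. Separated Clusters

Some assumption on $\mu$ is necessary. Let $\mu$ be uniform on $Q$ orthonormal vectors. The balls of radius $0.6$ around them are disjoint. With at most $Q/2$ anchors, half of these balls contain no anchor. Put a fixed smooth radial bump of radius $1/2$ in each of those. After scaling by an absolute constant, this gives a $(1,1,1)$-smooth function that vanishes near all anchors and has norm at least $c_0$. So this codebook cannot even be halved.

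### 5.2. Gaussian Kernel Features

Let

$$\varphi(y)=e^{-|y|^2/2}\bigoplus_{j\ge0}\frac{y^{\otimes j}}{\sqrt{j!}},\qquad\text{so that}\qquad\langle\varphi(y),\varphi(y')\rangle=e^{-|y-y'|^2/2}.$$

This is a 1-Lipschitz map into the unit sphere of $\ell^2$. The following data are therefore covered by Theorem 3.1.

**Theorem 5.1 (Lower Bounds)** *Let $x=\varphi(Ly)$ with $y\sim N(0,I_m/m)$ and $L\ge1$. Let $C\subset\ell^2$ have at most $N$ points, where $N\ge2$. In each case below, there is a real $(1,1,1)$-smooth $f$ that vanishes in a neighborhood of $C$ and has the stated norm.*

*(a) If $m\ge K\log N$, then $\|f\|_2\ge c_0\min\{1,\,L^3/\sqrt{\log N}\}$.*

*(b) If $m,L\ge K$ and $N\le c_0(m/L^2)^{\lfloor L^2/4\rfloor}$, then $\|f\|_2\ge c_0$.*

Fix a sufficiently small $\delta$ and put $t=\delta^2/(2L^2)$. The proof of Theorem 3.1 gives a codebook with $\log|C_0|\le m\log(5/t)$.

For $m=\lceil KL^6\rceil$, part (a) shows that (3) requires $\log|C|\ge L^6=\delta^6/(8t^3)$. Theorem 2.1 gives $\log|C|=O(t^{-3}\log(1/t))$ for the same data. Hence the power $t^{-3}$ in (2) cannot be replaced by $t^{-a}$ for any $a<3$.

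For fixed large $L$ and $m\to\infty$, part (b) shows that polynomial dependence on $\log|C_0|$ is also necessary, with degree at least of order $\delta^2/t$.

## 6. Discussions

Under the smoothness assumed by LCC, the anchors must lie near most of the data. With one more order of smoothness and noise stable data, they need not, and their number can fall exponentially. This answers the question of (Yu & Zhang, 2010) for the curved manifolds of Section 3, in the regime of large intrinsic dimension. The saving comes from the smoothness condition of that paper. Tangent features are not needed to obtain it.

The result has several limits. The exponents are large, so it describes growth in $m$ at fixed accuracy and does not suggest a practical codebook size. The codes may be signed and dense, and we do not show that they can be computed efficiently. The mean square error cannot be replaced by the uniform error: by (1), polynomially many anchors on a high dimensional sphere leave room for a smooth bump.

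Our lower bounds concern recovery from information at fixed anchors, uniformly over $f$, which is the setting of the LCC approximation lemmas. They do not apply to freely fitted coefficients, or to randomized learning of one target fixed in advance.

Two questions remain open. One is whether the Ricci bound in Theorem 3.2 suffices without any bound on $c(\mathcal M)$. The other is whether the anchors of Corollary 4.1 can be found in polynomial time.

## A. Proofs

We use four standard facts.

**(F1)** Let $h_j$ be the squared $L^2$ norm of the degree $j$ Hermite component of a square integrable map $H$. If $g,g'$ are standard Gaussian sequences with coordinatewise correlation $r$, then $\mathbb E\langle H(g),H(g')\rangle=\sum_jr^jh_j$.

**(F2)** For such a pair and a set $A$ of Gaussian measure $p$, we have $\mathbb P(g\in A,\,g'\in A)\le p^{2/(1+|r|)}$. For $r\ge0$ this is hypercontractivity (Nelson, 1973). The case $r<0$ then follows from (F1).

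**(F3)** The inner product $r$ of two independent uniform unit vectors in $\mathbb R^k$ is symmetric and satisfies $\mathbb Er^{2j}\le(2j-1)!!/k^j$. Hence $\mathbb Ee^{\lambda r}\le e^{\lambda^2/(2k)}$.

**(F4)** Given a probability measure and $J$ integrable real functions, one of which is the constant $1$, there is a probability measure with at most $J$ atoms that gives them the same integrals. This is the Richter–Tchakaloff theorem; see (Bayer & Teichmann, 2006).

### A.1. Proof of Lemma 2.1

Let $h\ge0$ be bounded and 1-Lipschitz on a Hilbert space, and let $\eta>0$. By (Lasry & Lions, 1986), the function

$$\bar h(x)=\sup_z\inf_y\Big[h(y)+\frac{|z-y|^2}{4\eta}-\frac{|z-x|^2}{2\eta}\Big]$$

is 1-Lipschitz, has a $(1/\eta)$-Lipschitz gradient, and satisfies $\max\{0,h-\eta\}\le\bar h\le h$.

We may assume $q(C)>0$. Take $\eta=q(C)/4\le1/2$ and $h=(\min\{\operatorname{dist}(\cdot,C),2\}-\eta)_+$. Then $f=\eta\bar h$ is $(1,1,\infty)$-smooth and vanishes within distance $\eta$ of $C$. Also $\|f\|_2\ge\eta\,(q(C)-2\eta)=q(C)^2/8$. ∎

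### A.2. Proof of Theorem 2.1

We need three lemmas. The first reduces the dimension of the noise.

**Lemma A.1** *Under the assumptions of Theorem 2.1, put $\ell=\log(|C_0|/\delta^2)$ and $k=\lceil\ell^2\delta^{-8}\rceil$. There is a measurable $\Phi_1:\mathbb R^k\to C_0$ such that, for standard Gaussian $u$,*

$$W_2(\operatorname{law}\Phi_1(u),\mu)\lesssim\delta,\qquad\|\Phi_1(u)-\Phi_1(u^t)\|_2\lesssim\delta .$$

*Proof.* Let $\Phi_0(g)$ be a nearest point of $C_0$ to $\Phi(g)$. Distance to $C_0$ is 1-Lipschitz, so $\|\Phi-\Phi_0\|_2\le2\delta$. Therefore

$$W_2(\operatorname{law}\Phi_0(g),\mu)\le3\delta,\qquad\|\Phi_0(g)-\Phi_0(g^t)\|_2\le5\delta .$$

Let $G$ have $k$ independent copies of $g$ as columns. Set $\Phi_G(u)=\Phi_0(Gu/|u|)$, with any value in $C_0$ at $u=0$. For fixed unit vectors $a,b$, the sequences $Ga,Gb$ are standard Gaussian with correlation $\langle a,b\rangle$.

*The distribution.* Put $p_v=\mathbb P(\Phi_0(g)=v)$ and $\hat p_v=\mathbb P_u(\Phi_G(u)=v)$. Then $\mathbb E_G\hat p_v=p_v$. If $p_v\ge\delta^2/|C_0|$, then (F2) gives, with $r$ as in (F3),

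$$\mathbb E_G\hat p_v^2\le\mathbb E\,p_v^{2-2|r|}\le p_v^2\,\mathbb Ee^{2\ell|r|}.$$

By the inequality $e^s-1\le se^s$, Cauchy–Schwarz and (F3),

$$\mathbb Ee^{2\ell|r|}-1\le\frac{2\ell}{\sqrt k}\big(2e^{8\ell^2/k}\big)^{1/2}\le3\delta^4 .$$

Thus $\mathbb E_G|\hat p_v-p_v|\le2\delta^2p_v$ for these words. The other words have total probability at most $\delta^2$. Hence $\mathbb E_G\sum_v|\hat p_v-p_v|\le4\delta^2$. Since $B$ has diameter 2,

$$\mathbb E_G\,W_2\big(\operatorname{law}\Phi_G(u),\operatorname{law}\Phi_0(g)\big)^2\le8\delta^2. \tag{5}$$

*Stability.* Let $S(r)$ be $\mathbb E|\Phi_0(g)-\Phi_0(g')|^2$ at correlation $r$. For $r\in[-1,1]$ and $j\ge0$,

$$1-r^j\le\min\{2,\,j(1-r)\}\le\Big(2+\frac{1-r}t\Big)\min\{1,tj\},$$

and $\min\{1,tj\}\le2(1-e^{-tj})$. So (F1) gives

$$S(r)\le2\Big(2+\frac{1-r}t\Big)S(e^{-t})\le50\delta^2\Big(2+\frac{1-r}t\Big).$$

Now take $r=\langle u/|u|,\,u^t/|u^t|\rangle$. Then $1-r\le2|u-u^t|^2/|u|^2$. We have

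$$\mathbb E\big[|u-u^t|^2\,\big|\,u\big]\le t^2|u|^2+2tk,\qquad\mathbb E|u|^{-2}=\frac1{k-2}.$$

As $k\ge4$ and $t\le1$, it follows that $\mathbb E(1-r)\le10t$. Therefore

$$\mathbb E_G\|\Phi_G(u)-\Phi_G(u^t)\|_2^2\le600\delta^2. \tag{6}$$

For some $G$, the sum of the two quantities averaged in (5) and (6) is at most $608\delta^2$. Take $\Phi_1=\Phi_G$. ∎

The second lemma smooths the sampler. Define $\Psi(u)=\mathbb E[\Phi_1(u^t)\mid u]$. Because $\Phi_1$ is bounded, $\Psi$ is smooth and each of its derivatives is bounded. For $y,z\in\mathbb R^k$, put

$$\psi(\theta)=\Psi(y\cos\theta+z\sin\theta),\qquad\xi(\theta;y,z)=|\psi'''|+|\psi'||\psi''|+|\psi'|^3 .$$

**Lemma A.2** *We have $\|\Phi_1(u)-\Psi(u)\|_2\lesssim\delta$. For independent standard Gaussians $y,z$ and every $\theta$, we have $\|\xi(\theta;y,z)\|_2\lesssim\delta t^{-3/2}$.*

*Proof.* Let $h_j$ be the Hermite weights of $\Phi_1$. Lemma A.1 and (F1) give $\sum_j\min\{1,tj\}h_j\lesssim\delta^2$. Passing to $\Psi$ multiplies the $j$th component by $e^{-tj}$. Thus

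$$\|\Phi_1-\Psi\|_2^2=\sum_j(1-e^{-tj})^2h_j\lesssim\delta^2 .$$

Since $s^pe^{-2s}\lesssim\min\{1,s\}$ for $p\in\{1,3\}$, we also have

$$\sum_jj^pe^{-2tj}h_j\lesssim\delta^2t^{-p}\qquad(p=1,3). \tag{7}$$

The process $\psi$ is stationary, by rotation invariance of $(y,z)$. Its derivatives grow at most polynomially in $(y,z)$, so we may differentiate under expectations. Write $E=\delta t^{-3/2}$.

*First derivative.* Differentiating the Gaussian kernel gives

$$D\Psi(u)=(e^{2t}-1)^{-1/2}\,\mathbb E\big[\Phi_1(u^t)\tilde u^\top\,\big|\,u\big].$$

Bessel's inequality then gives $|D\Psi(u)|_{\rm HS}^2\le1/(2t)$ at every $u$, where HS denotes the Hilbert–Schmidt norm. Also $\mathbb E|D\Psi|_{\rm HS}^2$ equals the sum in (7) with $p=1$. As $\psi'(0)=D\Psi(y)z$,

$$\mathbb E|\psi'|^6\le15\,\mathbb E|D\Psi|_{\rm HS}^6\lesssim t^{-2}\cdot\delta^2t^{-1}=E^2 .$$

*Third derivative.* By (F1),

$$\mathbb E\langle\psi(\theta),\psi(\theta')\rangle=\sum_je^{-2tj}h_j\cos^j(\theta-\theta').$$

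The function $\cos^j$ is the characteristic function of a sum of $j$ random signs, whose sixth moment is at most $15j^3$. Differentiating three times in each variable and using (7), we get $\mathbb E|\psi'''|^2\lesssim E^2$.

*Second derivative.* The expectation $\mathbb E\langle\psi',|\psi''|\psi''\rangle$ does not depend on $\theta$. Differentiating it gives

$$\mathbb E|\psi''|^3\le2\,\mathbb E|\psi'||\psi''||\psi'''|\le2\|\psi'\|_6\|\psi''\|_3\|\psi'''\|_2 .$$

Hence $\|\psi''\|_3\lesssim E^{2/3}$. By Hölder's inequality,

$$\|\xi\|_2\le\|\psi'''\|_2+\|\psi'\|_6\|\psi''\|_3+\|\psi'\|_6^3\lesssim E .$$ ∎

The third lemma codes functions that are nearly quadratic in each of $n$ variables separately. Let $\tau$ be the standard Gaussian measure on $\mathbb R^k$, and write $z=(z_1,\dots,z_n)$.

**Lemma A.3** *Let $\omega_0,\dots,\omega_n\ge0$ be measurable functions of $z$ with at most polynomial growth. There is a probability measure $\hat\tau$ with at most $((k+1)^4+n+1)^n$ atoms $a$, and there are functions $\lambda_a(z)$ that sum to one and have $\tau^n$-means $\hat\tau(a)$, with the following properties. Write $\Pi F=\sum_a\lambda_aF(a)$.*

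*(i) $\|\Pi F\|_{L^2(\tau^n)}\le\|F\|_{L^2(\hat\tau)}$ for every vector valued $F$.*

*(ii) $\|\omega_0\|_{L^2(\hat\tau)}=\|\omega_0\|_{L^2(\tau^n)}$.*

*(iii) Let $F$ be measurable and $s\ge0$. Suppose that for each $i\ge1$ there is a measurable $Q_i$, polynomial of degree at most two in $z_i$ when the other variables are fixed, with $|F-Q_i|\le s\omega_i$ everywhere. Then*

$$\|F-\Pi F\|_{L^2(\tau^n)}\le2s\sum_{i=1}^n\|\omega_i\|_{L^2(\tau^n)} .$$

*Proof.* We choose finitely supported measures $\tau_1,\dots,\tau_n$ in turn. Write $\sigma_j=\tau_1\otimes\dots\otimes\tau_j\otimes\tau^{n-j}$. By (F4), choose $\tau_j$ to agree with $\tau$ on all polynomials of degree at most four, and on the $n+1$ functions

$$z_j\mapsto\int\omega_i^2\;d\tau_1(z_1)\cdots d\tau_{j-1}(z_{j-1})\,d\tau(z_{j+1})\cdots d\tau(z_n),\qquad0\le i\le n .$$

It has at most $(k+1)^4+n+1$ atoms. By construction, $\int\omega_i^2\,d\sigma_j$ does not depend on $j$. With $\hat\tau=\sigma_n$, this proves (ii).

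Let $e_1=1,e_2,\dots$ be an orthonormal basis in $L^2(\tau)$ of the polynomials of degree at most two. It is also orthonormal in each $L^2(\tau_i)$. Define

$$\Pi_iH=\sum_le_l\int e_lH\,d\tau_i ,$$

acting on the variable $z_i$. This operator fixes quadratic polynomials. By Bessel's inequality, it is a contraction from $L^2(\tau_i)$ to $L^2(\tau)$. The product $\Pi=\Pi_1\cdots\Pi_n$ has the stated form with

$$\lambda_a(z)=\prod_{i=1}^n\Big(\tau_i(a_i)\sum_le_l(a_i)e_l(z_i)\Big).$$

These functions sum to $\Pi1=1$ and have means $\hat\tau(a)$. Applying the contractions one at a time proves (i).

For (iii), write

$$F-\Pi F=\sum_{i=1}^n\Pi_1\cdots\Pi_{i-1}(I-\Pi_i)(F-Q_i).$$

The $L^2(\tau^n)$ norm of the $i$th term is at most

$$\|(I-\Pi_i)(F-Q_i)\|_{L^2(\sigma_{i-1})}\le s\|\omega_i\|_{L^2(\sigma_{i-1})}+s\|\omega_i\|_{L^2(\sigma_i)}=2s\|\omega_i\|_{L^2(\tau^n)} .$$ ∎

We now prove the theorem. Put $\Lambda=1+\log|C_0|$. If $t^{-3}\ge\Lambda$, then $C_0$ itself satisfies (2), and nearest neighbor coding satisfies (3) and (4). So assume $t^{-3}<\Lambda$.

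*Choice of anchors.* Let $n=\lceil t^{-3}\rceil+1$ and $\theta_n=\arcsin(n^{-1/2})$. Put

$$u(z)=\frac1{\sqrt n}\sum_jz_j,\qquad y_i=\frac1{\sqrt{n-1}}\sum_{j\ne i}z_j .$$

Under $\tau^n$, the vectors $y_i,z_i$ are independent standard Gaussians, and $u=y_i\cos\theta_n+z_i\sin\theta_n$. Define

$$\omega_0=|\Phi_1(u)-\Psi(u)|,\qquad\omega_i=6\theta_n^2\int_0^{\theta_n}\xi(\theta;y_i,z_i)\,d\theta\quad(i\ge1).$$

None of these functions depends on $f$. By Lemma A.2,

$$\|\omega_0\|_2\lesssim\delta,\qquad\sum_{i=1}^n\|\omega_i\|_2\lesssim n\cdot n^{-3/2}\,\delta t^{-3/2}\le\delta . \tag{8}$$

Apply Lemma A.3, and let $C\subset C_0$ consist of the points $v(a)=\Phi_1(u(a))$. Both $k$ and $n$ are at most $(\Lambda/\delta)^K$, and $n\le3t^{-3}$. Since $\Lambda/\delta\ge2$, this proves (2).

*Error in the latent space.* Let $f$ be $(\alpha,\beta,\nu)$-smooth, and put $s=\alpha+\beta+\nu$. We claim that

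$$\Big\|f(\Phi_1(u))-\sum_a\lambda_a(z)f(v(a))\Big\|_2\lesssim s\delta . \tag{9}$$

Only the restriction of $f$ to the finite dimensional span of $C_0$ matters here. Mollifying on that span preserves Definition 2.1 and changes $f$ uniformly by as little as we wish. So we may assume that $f$ is infinitely differentiable. Letting $h\to0$ along a fixed direction in Definition 2.1, and polarizing the second derivative, gives

$$|Df[h]|\le\alpha|h|,\qquad|D^2f[h,h']|\le2\beta|h||h'|,\qquad|D^3f[h,h,h]|\le12\nu|h|^3 . \tag{10}$$

Consequently,

$$|(f\circ\psi)'''|=\big|Df[\psi''']+3D^2f[\psi',\psi'']+D^3f[\psi',\psi',\psi']\big|\le12s\,\xi .$$

Let $F(z)=f(\Psi(u(z)))$. Form $\psi$ from $(y_i,z_i)$, so that $F=f(\psi(\theta_n))$. Let $Q_i$ be the second order Taylor polynomial of $f\circ\psi$ at $0$, evaluated at $\theta_n$. We have

$$\psi(0)=\Psi(y_i),\qquad\psi'(0)=D\Psi(y_i)z_i,\qquad\psi''(0)=D^2\Psi(y_i)[z_i,z_i]-D\Psi(y_i)y_i .$$

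So $Q_i$ has degree at most two in $z_i$, and Taylor's formula gives $|F-Q_i|\le s\omega_i$. By (iii) and (8), $\|F-\Pi F\|_2\lesssim s\delta$.

Next, $F_1=f(\Phi_1(u))$ satisfies $|F_1-F|\le\alpha\omega_0$ everywhere. By (i), (ii) and (8),

$$\|F_1-F\|_2+\|\Pi(F_1-F)\|_2\le2\alpha\|\omega_0\|_2\lesssim s\delta .$$

This proves (9).

*Codes on the data.* By Lemma A.1 and the gluing of couplings, we can define $x\sim\mu$ and $z\sim\tau^n$ on one probability space so that $\|x-\Phi_1(u(z))\|_2\lesssim\delta$. Set

$$\gamma_v(x)=\sum_{a:\,v(a)=v}\mathbb E[\lambda_a(z)\mid x].$$

After a change on a null set, these codes sum to one. Since $f$ is $\alpha$-Lipschitz, (9) remains true with $f(x)$ in place of $f(\Phi_1(u))$. Conditioning on $x$ is a contraction in $L^2$, which gives (3). Finally, $w_v=\hat\tau\{a:v(a)=v\}$, and (4) follows from (i) by the same conditioning. ∎

### A.3. Proof of Theorem 3.1

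Put $t=\delta^2/(2L^2)$ and $\Phi(g)=\Theta((g_1,\dots,g_m)/\sqrt m)$. Then

$$\|\Phi(g)-\Phi(g^t)\|_2^2\le2L^2(1-e^{-t})\le\delta^2 .$$

Round each $g_j$ to the nearest multiple of $\sqrt t$ in $[-a,a]$, where $a=\sqrt t\,\lceil1/t\rceil$. There are at most $5/t$ levels. Since $(|g_j|-a)_+\le g_j^2/(4a)$, the mean squared rounding error is at most $t/4+3t/16\le t$.

The images under $\Phi$ of the rounded vectors form a codebook with $q(C_0)\le L\sqrt t\le\delta$ and $\log|C_0|\le m\log(5/t)$. Now apply Theorem 2.1. ∎

### A.4. Proof of Theorem 3.2

Let $P_x$ be the orthogonal projection onto $T_x\mathcal M$. Let $H(x)$ be the trace of the second fundamental form, which is a normal vector. Applying Definition 3.1 along a unit speed geodesic shows that its acceleration in $\mathbb R^d$ is at most $2c$. Hence $|H|\le2cm$.

Let $x,x'\in\mathcal M$ and $r=|x-x'|$. We claim that

$$|\langle x'-x,H(x)\rangle|\le2c^2mr^2,\qquad|(I-P_x)P_{x'}|_{\rm op}\le6cr . \tag{11}$$

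The first bound follows from Definition 3.1. For the second, take a unit normal $e$ at $x$ and a unit tangent $b$ at $x'$. Follow the geodesic from $x'$ in direction $b$ for length $r$, ending at $x''$. Then

$$|x''-x'-rb|\le cr^2,\qquad|\langle e,x''-x\rangle|\le4cr^2,\qquad|\langle e,x'-x\rangle|\le cr^2 .$$

So $r|\langle e,b\rangle|\le6cr^2$, which proves (11).

Fix $x_0\in\mathcal M$, and let $W$ be Brownian motion in $\mathbb R^d$. The Itô equation

$$dX_s=\frac1{\sqrt m}P_{X_s}\,dW_s+\frac1{2m}H(X_s)\,ds,\qquad X_0=x_0,$$

has a strong solution on $\mathcal M$ with generator $\Delta_{\mathcal M}/(2m)$ (Hsu, 2002, Chapter 3). Expand $W$ linearly in a Gaussian sequence $g$, and let $\Phi(g)=X_T$.

If the Ricci curvature is at least $\rho$, the heat flow $e^{s\Delta_{\mathcal M}}$ contracts the geodesic $W_2$ distance by the factor $e^{-\rho s}$ (von Renesse & Sturm, 2005). By Myers' theorem, the geodesic diameter of $\mathcal M$ is at most $\pi/\sqrt\kappa$. Euclidean distance is at most geodesic distance, so

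$$W_2(\operatorname{law}X_T,\mu)\le e^{-\kappa T/2}\,\pi/\sqrt\kappa=\delta .$$

Let $X'$ be the solution driven by $g^t$. The two Brownian motions have correlation $e^{-t}$. By Itô's formula, the drift of $|X-X'|^2$ is

$$\frac{\langle X-X',H(X)-H(X')\rangle}m+2(1-e^{-t})+\frac{2e^{-t}}m\,|(I-P_X)P_{X'}|_{\rm HS}^2 .$$

The last matrix has rank at most $m$. By (11), the drift is therefore at most $2t+76c^2|X-X'|^2$. Gronwall's inequality gives

$$\mathbb E|X_T-X'_T|^2\le2tTe^{76c^2T}=\delta^2 .$$

Thus $\mu$ is $(t,\delta)$-stable. Also $t\le1$, because $T>1$.

By the Bishop–Gromov inequality, a maximal $\delta$-separated set $C_0\subset\mathcal M$ in the geodesic metric has at most $(2\pi/(\delta\sqrt\kappa))^m$ points. It satisfies $q(C_0)\le\delta$, so Theorem 2.1 completes the proof. ∎

### A.5. Proof of Corollary 4.1

For distributions $\rho,\rho'$ on $B$, define

$$\mathcal D(\rho,\rho')=\sup_f\Big|\int f\,d\rho-\int f\,d\rho'\Big|,$$

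where $f$ ranges over real $(1,1,1)$-smooth functions. We may require $f(0)=0$, so that $|f|\le1$ on $B$. By (3), the distribution with weights $w_v$ on $C$ is within $K\delta$ of $\mu$ in $\mathcal D$.

Fix a $\delta$-net of $B$ with at most $(3/\delta)^d$ points. Let $\mathcal N$ be the family of distributions on at most $N$ net points whose weights are multiples of $1/\lceil N/\delta\rceil$. Then $\log|\mathcal N|\lesssim Nd\log(N/\delta)$. Rounding the anchors and weights shows that some $\rho^*\in\mathcal N$ has $\mathcal D(\rho^*,\mu)\lesssim\delta$.

For each pair in $\mathcal N$, fix a test function that attains their distance up to $\delta$. By Hoeffding's inequality, with probability at least $1-\eta$, all these functions have empirical means within $\delta$ of their true means. Return the $\hat\rho\in\mathcal N$ whose largest discrepancy from the empirical means is smallest.

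On this event the discrepancy is $O(\delta)$ for $\rho^*$, and hence for $\hat\rho$. The test function of the pair $(\hat\rho,\rho^*)$ gives $\mathcal D(\hat\rho,\rho^*)\lesssim\delta$. Therefore $\mathcal D(\hat\rho,\mu)\lesssim\delta$.

Finally, $(\hat f-f)^2$ is $(K,K,K)$-smooth. For mollified $f$ and $\hat f$, this follows from (10), the product rule and Taylor's formula. The inequalities pass to the limit, since values and gradients converge. ∎

### A.6. Proof of Theorem 5.1

If the first three derivatives of a function have operator norm at most $\Gamma$, then dividing by $\Gamma$ makes it $(1,1,1)$-smooth. Fix a smooth $\chi:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,1/16]$ and $1$ on $[1/8,\infty)$.

**Part (a).** We first construct a function on $\mathbb R^m$, adapting the convex hull argument of (Hinrichs et al., 2014). Take any set of at most $N$ points in $\mathbb R^m$. Let $\mathcal P$ be the convex hull of the origin and those points of norm at most 3. Put

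$$b(y)=\max_{p\in\mathcal P}\big(2\langle y,p\rangle-|p|^2\big)=|y|^2-\operatorname{dist}(y,\mathcal P)^2 .$$

This function is convex and nonnegative. Its gradient is twice the projection onto $\mathcal P$, so it is bounded by 6 and is 2-Lipschitz. Let $b_\sigma(y)=\mathbb E\,b(y+\sigma Z)$, with $Z$ standard Gaussian. Then

$$b\le b_\sigma\le b+6\sigma\sqrt{2\log(N+1)} .$$

Choose $\sigma$ so that the last term equals $1/16$. The first two derivatives of $b_\sigma$ are $O(1)$. One Gaussian integration by parts bounds the third by $K/\sigma\lesssim\sqrt{\log N}$.

Let $\chi_1$ be a fixed smooth cutoff, equal to 1 on $(-\infty,4]$ and 0 on $[5,\infty)$. Define

$$h(y)=\chi\big(|y|^2-b_\sigma(y)\big)\,\chi_1(|y|^2).$$

It vanishes near each of the given points. Its first two derivatives are $O(1)$, and its third is $O(\sqrt{\log N})$.

For $y\sim N(0,I_m/m)$, we have $\mathbb E\,b(y)\le6\sqrt{2\log(N+1)/m}$. If $m\ge K\log N$, then with probability at least $1/2$ both $b(y)\le1/4$ and $1/2\le|y|^2\le4$ hold. On this event $h(y)=1$.

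We now transfer $h$ to $\ell^2$. Differentiating the kernel gives $|D^j\varphi[e,\dots,e]|^2=(2j-1)!!$ for unit vectors $e$. So the derivatives of $\varphi$ up to order four are bounded by absolute constants.

Let $U$ be the open $r_0$-neighborhood of $\varphi(\mathbb R^m)$, where $r_0$ is a small absolute constant. For $x=\varphi(y_0)+e$ with $|e|<r_0$,

$$\langle x,\varphi(y)\rangle=e^{-|y-y_0|^2/2}+\langle e,\varphi(y)\rangle .$$

On $|y-y_0|\le1/2$, this function of $y$ has Hessian at most $-I/2$. On $|y-y_0|\ge1/2$, it is at most $e^{-1/8}+r_0<1-r_0$, and so is smaller than its value at $y_0$. It therefore has a unique maximizer $Y(x)$. Since $|\varphi|=1$, the point $\varphi(Y(x))$ is the nearest point of $\varphi(\mathbb R^m)$ to $x$.

Apply the implicit function theorem to $D\varphi(Y)^\top x=0$. The inverse Hessian has norm at most 2. Hence $Y$ is smooth on $U$, and its first three derivatives are bounded by absolute constants.

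Construct $h$ from the points $Y(v)/L$, $v\in C\cap U$. Let $\chi_2$ be a fixed smooth cutoff with $\chi_2(0)=1$ that vanishes on $[r_0^2/4,\infty)$. Set

$$f(x)=\chi_2\big(|x-\varphi(Y(x))|^2\big)\,h\big(Y(x)/L\big)$$

on $U$, and $f=0$ elsewhere. Then $f$ vanishes near $C$. Also $f(\varphi(Ly))=h(y)$, so $\|f\|_2^2\ge1/2$. By the chain rule, the first three derivatives of $f$ are at most $K\max\{1,\sqrt{\log N}/L^3\}$. Dividing by this number proves (a).

**Part (b).** Let $P$ be the orthogonal projection onto the span of $C$, and let $J=\lfloor L^2/4\rfloor$. Split $x=x_{\rm lo}+x_{\rm hi}$ into tensor degrees below $J$ and at least $J$.

The quantity $|x_{\rm lo}|^2$ is the probability that a Poisson variable with mean $L^2|y|^2$ is below $J$. By Chebyshev's inequality, it is at most $8/L^2$ when $|y|^2\ge1/2$, and $\mathbb P(|y|^2<1/2)\le8/m$. Thus

$$\mathbb E|x_{\rm lo}|^2\le8/L^2+8/m .$$

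For an independent copy $x'=\varphi(Ly')$, let $r$ be the cosine of the angle between $y$ and $y'$. Summing the exponential series gives $|\langle x_{\rm hi},x'_{\rm hi}\rangle|\le|r|^J$. By (F3), the operator $\Sigma=\mathbb E\,x_{\rm hi}x_{\rm hi}^\top$ satisfies

$$|\Sigma|_{\rm HS}^2\le\mathbb Er^{2J}\le(J/m)^J\le(L^2/m)^J .$$

Hence $\mathbb E|Px_{\rm hi}|^2=\operatorname{tr}(P\Sigma)\le\sqrt N\,|\Sigma|_{\rm HS}\le\sqrt{c_0}$.

For large $K$ and small $c_0$, it follows that $\mathbb E|Px|^2\le1/4$. Since $|x|=1$, we have $|(I-P)x|^2\ge1/2$ with probability at least $1/2$. The function $f(x)=\chi(|(I-P)x|^2)$ therefore satisfies $\|f\|_2^2\ge1/2$. It vanishes near $C$, and its first three derivatives are bounded by an absolute constant. Rescaling proves (b). ∎
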